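\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\lam}{\lambda}
\newcommand{\eps}{\varepsilon}
\newcommand{\beps}{\bar\varepsilon}
\newcommand{\bareta}{\bar\eta}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\newcommand{\dom}{\mathrm{dom}\,}
\newcommand{\prox}{\mathrm{prox}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\algline}{\noindent\rule[0.5ex]{\columnwidth}{1pt}}

\begin{document}

\title{A proximal bundle method for hybrid weakly convex composite optimization with optimal dependence on both tolerances}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

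\begin{abstract}
This paper studies the cost of finding a regularized stationary point of a hybrid weakly convex composite problem, i.e., a point at which the convexified objective has a $\beps$-subgradient of norm at most $\bareta$. Liang, Monteiro and Zhang obtained the bound $\cO(\max\{\bareta^{-2},\beps^{-1}\}^2)$. Under the same assumptions, and with the same verifiable output, we replace the maximum by the minimum. The more demanding tolerance enters only through logarithms in additive terms, and the dependence on the smoothness constant drops to its square root. When a bound on the initial gap is given, lower bounds show that the resulting complexity is optimal up to an absolute constant for every ratio of the two tolerances, under explicit conditions on the size of the gap and of the nonsmoothness constant.
\end{abstract}

\section{Introduction}

Let $f,h:\R^n\to\R\cup\{+\infty\}$ be proper lower semi-continuous functions with $\dom h\subset\dom f$. Suppose that $h$ is convex and that $f$ is $m$-weakly convex for some $m>0$, meaning that $f+(m/2)\|\cdot\|^2$ is convex. The problem of interest is
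\begin{equation}\label{eq:prob}
\phi^*:=\inf\{\phi(x):=f(x)+h(x):x\in\R^n\}.
\end{equation}
Following Liang, Monteiro and Zhang \cite{LMZ}, we call \eqref{eq:prob} a hybrid weakly convex composite optimization (HWC-CO) problem when $f$ has a subgradient oracle $f'$ with $\|f'(u)-f'(v)\|\le 2M+L\|u-v\|$ on $\dom h$.

The proximal bundle framework (PBF) of \cite{LMZ} takes tolerances $(\bareta,\beps)$ and returns a triple $(x,w,\eps)$ such that
\begin{equation}\label{eq:cert}
\phi(u)+\frac m2\|u-x\|^2\ge\phi(x)+\inner{w}{u-x}-\eps\quad\forall u\in\R^n,
\qquad \|w\|\le\bareta,\qquad \eps\le\beps .
\end{equation}
Measured in units of the objective, the tolerances define two accuracy levels, $\beps$ and $\bareta^2/m$. The bound in the main theorem of \cite{LMZ} is governed by the smaller level. Our goal is to show that only the larger one,
\begin{equation}\label{eq:tau}
\tau:=\max\{\beps,\bareta^2/m\},
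\end{equation}
has to be paid for at a polynomial rate.

\medskip
{\it Literature Review:}
Bundle methods that model $\phi+(m/2)\|\cdot-c\|^2$ from below were developed by Hare and Sagastiz\'abal \cite{HS}. For PBF, \cite{LMZ} proves that \eqref{eq:cert} is reached in $\cO(\max\{\bareta^{-2},\beps^{-1}\}^2)$ iterations. Liao and Zheng \cite{LZ} obtain a bound of the same order with a simpler method for Lipschitz $f$ and $h=0$, as well as faster rates under smoothness or quadratic growth. We know of no better bound for \eqref{eq:cert} on the general class.

The norm of the gradient of the Moreau envelope is a measure with a single tolerance $\rho$. Subgradient methods make it small in $\cO(\rho^{-4})$ iterations \cite{DD19,DG}, and Li and Pan \cite{LP} recently proved a matching lower bound. Their theorem shows that the bounds of \cite{LMZ,LZ} have the right order when $L=0$ and $\beps$ is comparable to $\bareta^2/m$. It does not settle the other pairs of tolerances.

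For smooth problems, acceleration gives a dependence $\sqrt{Lm}$ on the curvature constants \cite{CDHS18,KMM}; related lower bounds are in \cite{CDHS21,ZG}. For convex problems, accelerated methods that adapt to unknown smoothness are due to Lan \cite{Lan} and Nesterov \cite{Nes}. Geometrically increasing regularization as a way of making (sub)gradients of convex functions small is due to Allen-Zhu \cite{AZ}, and was carried over to nonsmooth functions in \cite{DD18}. We use both of these convex techniques.

\medskip
{\it Main contribution.}
Let $\kappa:=\sqrt{1+L/m}$, and let $\Delta\le\phi(\hat x_0)-\phi^*$ be the initial gap defined in \eqref{eq:Delta} below. We present a drifting proximal bundle method (DPB) that computes a triple satisfying \eqref{eq:cert} in
\begin{equation}\label{eq:main}
\cO\left(\Big(\kappa+\frac{M^2}{m\tau}\Big)\Big(1+\frac\Delta\tau\Big)
+\kappa\log\frac{m\tau}{\bareta^2}
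+\Big(1+\frac{M^2}{m\tau}\Big)\log^2\frac{\tau}{\beps}\right)
\end{equation}
iterations. At least one of the two logarithms is zero. Like PBF, the method uses $m$ but not $M$, $L$ or $\phi^*$. The gains are as follows.
\begin{itemize}
\item[1)] With a common tolerance $\bareta=\beps=t\to0$, the complexity drops from $\cO(t^{-4})$ to $\cO(t^{-2})$. If one tolerance is fixed, the dependence on the other drops from polynomial to polylogarithmic.
\item[2)] The smooth term $(L+m)\Delta/\bareta^2$ in the bound for PBF is replaced by $\kappa\Delta/\tau\le\sqrt{m(L+m)}\,\Delta/\bareta^2$.
\item[3)] If a bound on $\phi(\hat x_0)-\phi^*$ is known, then \eqref{eq:cert} can be met with $w=0$ in $\cO(\beps^{-2})$ iterations (Corollary \ref{cor:zero}).
\item[4)] In that setting, and under the conditions of Theorem \ref{thm:lower}(c), we determine the deterministic oracle complexity up to an absolute constant, including the power of the logarithm.
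\end{itemize}
The main new device is a null step that keeps the incumbent but moves the center of convexification. A run of $s$ such steps, each with prox stepsize $1/m$, yields the certificate that a single step with stepsize $(2^s-1)/m$ would give (Lemma \ref{lem:null}). The residual $w$ therefore decays geometrically, even though the convexified objective need not be strongly convex.

\medskip
{\it Organization of the paper.}
Section \ref{sec:back} collects notation and the earlier bound. Section \ref{sec:method} states DPB and the main theorem, which is proved in Section \ref{sec:proof}. Section \ref{sec:lower} treats lower bounds, and Section \ref{sec:concl} discusses what remains open. Two hard instances are constructed in Appendices \ref{app:smooth} and \ref{app:log}.

\section{Background and Known Bounds}\label{sec:back}

This section has three parts, devoted to notation, to the notion of stationarity, and to the bound that we improve.

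\subsection{Definitions and notation}

The symbols $\cO$, $\Omega$ and $\Theta$ hide only absolute constants, except in statements explicitly made in terms of the tolerances alone. For a function $g$ and $c\in\R^n$, let $g_m(\cdot;c):=g+(m/2)\|\cdot-c\|^2$. For a proper closed convex $\psi$, the inclusion $v\in\partial_\eps\psi(x)$ means that $\psi\ge\psi(x)+\inner{v}{\cdot-x}-\eps$. The set of proper closed convex minorants of $\psi$, called bundles, is denoted by $\cB(\psi)$. For weakly convex functions, $\partial$ is the Fr\'echet subdifferential.

Given a bundle $\Gamma$, a point $z$ and $\lam>0$, we write $\prox_\lam(\Gamma;z)$ and $\theta_\lam(\Gamma;z)$ for the minimizer and the minimum value of $\Gamma+\|\cdot-z\|^2/(2\lam)$. The following facts are standard.

\begin{lemma}\label{lem:prox}
Let $\Gamma\in\cB(\psi)$ and $y\in\dom\psi$, and define
\[
x=\prox_\lam(\Gamma;z),\qquad v=(z-x)/\lam,\qquad \eps=\psi(y)-\Gamma(x)-\inner{v}{y-x}.
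\]
Then:
\begin{itemize}
\item[a)] $\Gamma\ge\psi(y)+\inner{v}{\cdot-y}-\eps$, and hence $\eps\ge0$ and $v\in\partial_\eps\psi(y)$;
\item[b)] $\eps+\|y-x\|^2/(2\lam)=\psi(y)+\|y-z\|^2/(2\lam)-\theta_\lam(\Gamma;z)$.
\end{itemize}
\end{lemma}

\begin{proof}
Statement (a) rewrites the optimality condition $v\in\partial\Gamma(x)$. For (b), substitute $\theta_\lam(\Gamma;z)=\Gamma(x)+\|x-z\|^2/(2\lam)$ and $\|y-z\|^2=\|y-x\|^2-2\lam\inner{v}{y-x}+\|x-z\|^2$.
\end{proof}

\subsection{Regularized stationary points}

The next definition is from \cite{LMZ}, except that we also allow $\bareta=0$.

\begin{definition}
Given $\bareta\ge0$ and $\beps>0$, a point $x\in\dom\phi$ is a $(\bareta,\beps;m)$-regularized stationary point of $\phi$ if \eqref{eq:cert} holds for some pair $(w,\eps)$. Such a pair is called a certificate for $x$.
\end{definition}

The first condition in \eqref{eq:cert} says that $w\in\partial_\eps[\phi_m(\cdot;x)](x)$. The functions $\phi_m(\cdot;c)$ and $\phi_m(\cdot;x)$ differ by an affine function with gradient $m(x-c)$, so
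\begin{equation}\label{eq:recenter}
v\in\partial_\eps[\phi_m(\cdot;c)](x)\iff v-m(x-c)\in\partial_\eps[\phi_m(\cdot;x)](x).
\end{equation}

The lower bounds will use the link with Moreau stationarity, which appears with other constants in \cite{LMZ,LZ}. Let $p(x)$ be the minimizer of $\phi+m\|\cdot-x\|^2$. The vector $2m(x-p(x))\in\partial\phi(p(x))$ is the gradient at $x$ of the Moreau envelope with parameter $1/(2m)$.

\begin{lemma}\label{lem:moreau}
If $x$ is a $(\bareta,\beps;m)$-regularized stationary point, then $\|x-p(x)\|\le2\sqrt{\tau/m}$.
\end{lemma}

\begin{proof}
Put $p=p(x)$ and $R=\|x-p\|$. Strong convexity gives $\phi(x)\ge\phi(p)+3mR^2/2$, and \eqref{eq:cert} gives $\phi(p)+mR^2/2\ge\phi(x)-\bareta R-\beps$. Hence $mR^2\le\sqrt{m\tau}\,R+\tau$, which implies the claim.
\end{proof}

\subsection{The bound for PBF}

For an initial point $\hat x_0\in\dom h$ and $\lam>0$, define
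\begin{equation}\label{eq:Delta}
\Delta_\lam:=\min_u\Big\{\phi(u)+\frac{m+\lam^{-1}}2\|u-\hat x_0\|^2\Big\}-\phi^*,\qquad \Delta:=\Delta_{1/m}.
\end{equation}
Since $\phi\ge\phi^*$, we have $\Delta\le2\Delta_\lam$ for every $\lam$. After a nonnegative logarithmic term is dropped, the bound in the main theorem of \cite{LMZ} for PBF with stepsize $\lam$ reads
\[
\Big[4+4\lam(L+m)+16\lam M^2\max\Big\{\frac{16}{\beps},\frac{64(m\lam+2)}{\lam\bareta^2}\Big\}\Big]
\Big[2\Big(\frac1\beps+\frac{8(m\lam+1)}{\lam\bareta^2}\Big)\Delta_\lam+2\Big].
\]
Even if $\lam$ is tuned to the tolerances, this product is at least
\begin{equation}\label{eq:old}
\left[\frac{M^2}{\bareta^2}\Big(\frac1\beps+\frac m{\bareta^2}\Big)+\frac{L+m}{\bareta^2}+\frac1\beps\right]\Delta .
\end{equation}
We use \eqref{eq:old} as the benchmark, so that the comparison does not depend on a choice of $\lam$.

\section{The Drifting Proximal Bundle Method and Its Complexity}\label{sec:method}

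The three subsections below give the assumptions, the routine used for convex subproblems, and finally DPB together with its complexity.

\subsection{Assumptions}

We work under the assumptions of \cite{LMZ}:
\begin{itemize}
\item[(A1)] $h$ is proper, closed and convex, $f$ is proper, closed and $m$-weakly convex for a known $m>0$, and $\dom h\subset\dom f$;
\item[(A2)] an oracle returns $f(u)$ and $f'(u)\in\partial f(u)$ for $u\in\dom h$, and there are $M,L\ge0$ such that $\|f'(u)-f'(v)\|\le2M+L\|u-v\|$ for all $u,v\in\dom h$;
\item[(A3)] $\phi^*>-\infty$.
\end{itemize}
For $c\in\R^n$ and $x\in\dom h$, let $\ell_c(\cdot;x):=f_m(x;c)+\inner{f'(x)+m(x-c)}{\cdot-x}$. Convexity of $f_m(\cdot;c)$ and integration of (A2) along a segment give the following estimate (see \cite[Subsection 3.1]{LMZ}):
\begin{equation}\label{eq:lin}
0\le f_m(u;c)-\ell_c(u;x)\le2M\|u-x\|+\frac{L+m}2\|u-x\|^2\qquad\forall u,x\in\dom h.
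\end{equation}

\subsection{An accelerated bundle routine}

The routine AB below is a variant of the universal fast gradient method \cite{Nes}, in the form with one subproblem per trial given in \cite{GN}. We allow general bundles and use a computable gap as the acceptance test.

\algline

\noindent AB$(c,q,p,\Lambda,\delta)$

\algline
\begin{itemize}
\item[0.] The input consists of $c\in\R^n$, a convex quadratic $q$, a point $p\in\dom h$, and $\Lambda,\delta>0$. Put $\psi=\phi_m(\cdot;c)$, $x=y=p$, $\gamma=\Lambda$ and $A=0$. While $A=0$, read $A\Gamma$ as the zero function.
\item[1.] Let $a>0$ solve $a^2=\gamma(A+a)$, and set $A^+=A+a$ and $\tilde x=(Ay+ax)/A^+$. Choose $\Gamma^+\in\cB(\psi)$ such that
\begin{equation}\label{eq:update}
A^+\Gamma^+\ge A\Gamma+a\,[\ell_c(\cdot;\tilde x)+h].
\end{equation}
Compute the minimizer $x^+$ and the minimum value $\theta^+$ of $\Gamma^++q+\|\cdot-p\|^2/(2A^+)$, and set $y^+=(Ay+ax^+)/A^+$.
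\item[2.] If $\psi(y^+)+q(y^+)>\theta^++\delta$, reject the trial: halve $\gamma$ and go to step 1.
\item[3.] Accept the trial: replace $(A,\Gamma,x,y)$ by $(A^+,\Gamma^+,x^+,y^+)$. If $A\ge\Lambda$, return $(y,\Gamma)$; otherwise go to step 1.
\end{itemize}
\algline

An \emph{iteration} is one execution of step 1, whether or not the trial is accepted. It uses one subgradient, two function values and one prox bundle subproblem. By \eqref{eq:update}, every bundle has domain $\dom h$, so all queries lie in $\dom h$.

Equality in \eqref{eq:update} is always admissible. With this one-cut choice, each bundle is $h$ plus an affine function, and for the quadratics $q$ used below each subproblem is one evaluation of the proximal mapping of $h$. Keeping the maximum of all cuts is admissible as well.

\subsection{The method and the main result}

DPB maintains an incumbent $\hat y$ and a center $c_i$ that may drift away from it.

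\algline

\noindent DPB

\algline
\begin{itemize}
\item[0.] Given $\hat x_0\in\dom h$ and $\bareta,\beps>0$, let $\tau$ be as in \eqref{eq:tau} and set
\[
\delta=\tau/200,\qquad K=\lceil\log_2(\tau/\beps)\rceil,\qquad \hat y=\hat x_0 .
\]
\item[1.] (new cycle) Set $i=0$ and $c_0=\hat y$.
\item[2.] Set $\delta_i=(3/2)^i\delta$ and compute $(y_i,\Gamma_i)=\mathrm{AB}(c_i,0,c_i,1/m,\delta_i)$.
\item[3.] If $\phi(y_i)\le\phi(\hat y)-\delta_i$, perform 3a; otherwise perform 3b.
\begin{itemize}
\item[3a)] (serious step) Replace $\hat y$ by $y_i$ and go to step 1.
\item[3b)] (null step) If $K\ge1$, go to step 4. If $K=0$, compute
\begin{equation}\label{eq:drift}
c_{i+1}=\prox_{1/m}(\Gamma_i;c_i),\qquad w_{i+1}=\frac{m(\hat y-c_{i+1})}{2^{i+1}-1}.
\end{equation}
If $\|w_{i+1}\|\le\bareta$, output $(\hat y,w_{i+1},4\delta)$. Otherwise increase $i$ by one and go to step 2.
\end{itemize}
\item[4.] (refinement) Set $z_0=\hat y$ and $\tilde\Gamma_0=\Gamma_0$. For $k=0,\ldots,K$, set $\lam_k=2^{-k}/m$, compute
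\[
p_k=\prox_{\lam_k}(\tilde\Gamma_k;z_k),\qquad v_k=\frac{z_k-p_k}{\lam_k},\qquad
\eps_k=\phi_m(z_k;\hat y)-\tilde\Gamma_k(p_k)-\lam_k\|v_k\|^2,
\]
and, if $k<K$, compute
\[
(z_{k+1},\tilde\Gamma_{k+1})=\mathrm{AB}\Big(\hat y,\ \frac{\|\cdot-z_k\|^2}{2\lam_k},\ p_k,\ 5\lam_k,\ \frac{\lam_km\delta}{3K}\Big).
\]
Output $(z_K,\ v_K-m(z_K-\hat y),\ \eps_K)$.
\end{itemize}
\algline

A \emph{cycle} consists of the executions of steps 2 and 3 between one visit to step 1 and the next, or until these steps are left for good. Its \emph{length} is the number of its calls to AB.

Three features of DPB deserve comment. First, $K=0$ exactly when $\beps\ge\bareta^2/m$. In that case the null steps reduce $\|w\|$ while $\eps$ stays fixed. Otherwise every cycle has length one, and step 4 reduces $\eps$ while keeping $\|w\|$ under control. Second, a null step in PBF leaves the center unchanged, whereas \eqref{eq:drift} changes the convex function being modeled. Third, the growth of $\delta_i$ serves two purposes: later calls in a cycle need less accuracy, and a late serious step gives enough descent to pay for the whole cycle.

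\begin{theorem}[Main Theorem]\label{thm:main}
Under (A1)--(A3), for all $\bareta,\beps>0$, DPB outputs a $(\bareta,\beps;m)$-regularized stationary point of $\phi$ together with a certificate. Its total number of iterations is
\[
\cO\left(\Big(\kappa+\frac{M^2}{m\tau}\Big)\Big(1+\frac\Delta\tau\Big)
+\kappa\log\frac{m\tau}{\bareta^2}
+\Big(1+\frac{M^2}{m\tau}\Big)\log^2\frac{\tau}{\beps}\right),
\]
where $\kappa=\sqrt{1+L/m}$, $\tau=\max\{\beps,\bareta^2/m\}$, and $\Delta$ is as in \eqref{eq:Delta}.
\end{theorem}

To compare this with \eqref{eq:old}, let $\varrho\ge1$ be the ratio of the larger of $\beps$ and $\bareta^2/m$ to the smaller. The leading nonsmooth term $M^2\Delta/(m\tau^2)$ is smaller than its counterpart in \eqref{eq:old} by a factor of at least $\varrho^2$ if $\tau=\beps$, and at least $\varrho$ otherwise. Moreover, $\log\varrho$ and $\log^2\varrho$ are $\cO(\varrho)$. Hence, whenever $\Delta\ge\tau$, the whole bound is at most a constant multiple of \eqref{eq:old}.

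The next result removes $\bareta$ altogether. It applies, for instance, to any nonnegative objective.

\begin{corollary}\label{cor:zero}
Let $t>0$, and suppose that a number $D\ge\max\{t,\phi(\hat x_0)-\phi^*\}$ is known. Then DPB with $\bareta=t\sqrt{m/(8D)}$ and $\beps=t/2$ finds a point $x$ such that
\[
\phi(x)\le\phi(u)+\frac m2\|u-x\|^2+t\qquad\forall u\in\R^n,
\]
i.e., a $(0,t;m)$-regularized stationary point, in $\cO\big((\kappa+M^2/(mt))\,D/t\big)$ iterations.
\end{corollary}

\begin{proof}
Here $\tau=\beps$ and $K=0$. The output $x$ is therefore an incumbent, so $\phi(x)\le\phi(\hat x_0)\le\phi^*+D$. If $\|u-x\|\le\sqrt{2D/m}$, the inequality follows from \eqref{eq:cert}. Otherwise $\phi_m(u;x)\ge\phi^*+D\ge\phi(x)$. The count follows from Theorem \ref{thm:main}, because $\Delta\le D$ and $\log(m\tau/\bareta^2)=\log(4D/t)=\cO(D/t)$.
\end{proof}

For the same tolerances and $\Delta$ of order $D$, the benchmark \eqref{eq:old} is at least of order $M^2D^3/(mt^4)$. Note that the corollary keeps the modulus $m$ of (A1). With modulus $2m$ the statement would be easy, since the additional quadratic absorbs $\inner{w}{u-x}$ at a cost of $\|w\|^2/(2m)$. No such slack is available at modulus $m$.

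\section{Proof of Theorem \ref{thm:main}}\label{sec:proof}

The proof is divided into four subsections. They treat, in turn, one call to AB, the cycles, the refinement, and the total count.

\subsection{Bounding the cost of a call to AB}

\begin{proposition}\label{prop:AB}
The call $\mathrm{AB}(c,q,p,\Lambda,\delta)$ stops after at most $6R$ iterations, where
\[
R:=\max\Big\{1,\ \sqrt{2\Lambda(L+m)},\ 8\Lambda M^2/\delta\Big\}.
\]
Its output satisfies $\Gamma\in\cB(\phi_m(\cdot;c))$ and
\begin{equation}\label{eq:AB}
\phi_m(y;c)+q(y)\le\Gamma(u)+q(u)+\frac1{2\Lambda}\|u-p\|^2+\delta\qquad\forall u\in\R^n.
\end{equation}
\end{proposition}

\begin{proof}
Inequality \eqref{eq:AB} follows from the last acceptance test and $A\ge\Lambda$. To count the iterations, we first show that every trial with $\gamma\le\Lambda/R^2$ is accepted.

Fix a trial and define
\[
\Psi=\psi+q,\qquad \bar\ell=\ell_c(\cdot;\tilde x)+h+q,\qquad \Phi=A(\Gamma+q)+\tfrac12\|\cdot-p\|^2,\qquad r=\|x^+-x\|.
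\]
The function $\Phi$ is $1$-strongly convex and is minimized at $x$. Also $\Phi(x)\ge A\Psi(y)-A\delta$: this is trivial if $A=0$, and otherwise it is the test passed by the last accepted trial. Since $\bar\ell$ is a convex minorant of $\Psi$, relation \eqref{eq:update} gives
\[
A^+\theta^+\ge\Phi(x^+)+a\bar\ell(x^+)\ge A\bar\ell(y)+a\bar\ell(x^+)-A\delta+\frac{r^2}2
\ge A^+\bar\ell(y^+)-A\delta+\frac{r^2}2 .
\]
We have $\|y^+-\tilde x\|=ar/A^+$ and $a^2=\gamma A^+$. Hence \eqref{eq:lin} yields
\[
A^+[\Psi(y^+)-\theta^+]\le A\delta+2Mar-\frac{1-\gamma(L+m)}2\,r^2 .
\]
Now suppose $\gamma\le\Lambda/R^2$. Then $\gamma(L+m)\le1/2$, so the right-hand side is at most $A\delta+4M^2a^2$. Since $A<\Lambda$ and $\gamma\le\Lambda$,
\[
a\le\gamma+\sqrt{\gamma A}\le2\sqrt{\gamma\Lambda}\le2\Lambda/R .
\]
Thus $4M^2a\le\delta$, the right-hand side is at most $A^+\delta$, and the trial is accepted.

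It follows that $\gamma\ge\Lambda/(2R^2)$ throughout, and that at most $\log_2(2R^2)\le2R$ trials are rejected. An accepted trial increases $\sqrt A$ by at least $a/(2\sqrt{A^+})=\sqrt\gamma/2\ge\sqrt\Lambda/(3R)$. Hence at most $\lceil3R\rceil\le4R$ trials are accepted.
\end{proof}

\subsection{Bounding the cost of the cycles}

From now on, $\delta=\tau/200$ as in step 0 of DPB. For a call made in step 2, minimizing the right-hand side of \eqref{eq:AB} gives
\begin{equation}\label{eq:yi}
\phi(y_i)\le\phi_m(y_i;c_i)\le\theta_{1/m}(\Gamma_i;c_i)+\delta_i .
\end{equation}
In a null step we have $\phi(y_i)>\phi(\hat y)-\delta_i$, and hence
\begin{equation}\label{eq:nullval}
\theta_{1/m}(\Gamma_i;c_i)\ge\phi(\hat y)-2\delta_i .
\end{equation}

The following lemma is the key to the analysis. It combines the inequalities \eqref{eq:nullval}, which concern different convexifications, into one certificate at $\hat y$. Its first step is the three-point inequality that also drives the analysis in \cite{DD19}.

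\begin{lemma}\label{lem:null}
Suppose that $K=0$ and that the steps $i=0,\ldots,s-1$ of a cycle with incumbent $\hat y$ are null, where $s\ge1$. Then
\begin{equation}\label{eq:key}
\phi_m(u;\hat y)\ge\phi(\hat y)+\inner{w_s}{u-\hat y}+\frac{2^s-1}{2m}\|w_s\|^2-4\delta\qquad\forall u\in\R^n.
\end{equation}
As a consequence:
\begin{itemize}
\item[a)] $w_s\in\partial_{4\delta}[\phi_m(\cdot;\hat y)](\hat y)$;
\item[b)] $\|w_s\|^2\le8m\delta/(2^s-1)$.
\end{itemize}
\end{lemma}

\begin{proof}
Fix $u\in\dom h$. The function $\Gamma_i+(m/2)\|\cdot-c_i\|^2$ is $m$-strongly convex, is minimized at $c_{i+1}$, and lies below $\phi+m\|\cdot-c_i\|^2$. Together with \eqref{eq:nullval}, this gives
\[
\phi(u)+m\|u-c_i\|^2-\frac m2\|u-c_{i+1}\|^2\ge\phi(\hat y)-2\delta_i,\qquad i=0,\ldots,s-1 .
\]
Multiply the $i$-th inequality by $2^{-i-1}$. Its quadratic terms become
\[
\frac m2\Big(2^{-i}\|u-c_i\|^2-2^{-i-1}\|u-c_{i+1}\|^2\Big),
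\]
and these telescope when the inequalities are added. Put $\beta=2^{-s}$. The weights sum to $1-\beta$, and the errors sum to
\[
\sum_{i=0}^{s-1}2^{-i}\delta_i=4\delta\,[1-(3/4)^s]\le4\delta(1-\beta).
\]
Since $c_0=\hat y$, we obtain
\[
(1-\beta)\phi(u)+\frac m2\|u-\hat y\|^2-\frac{\beta m}2\|u-c_s\|^2\ge(1-\beta)[\phi(\hat y)-4\delta].
\]
Expanding $\|u-c_s\|^2$ around $\hat y$ shows that the left-hand side equals
\[
(1-\beta)\phi_m(u;\hat y)-\beta m\inner{\hat y-c_s}{u-\hat y}-\frac{\beta m}2\|\hat y-c_s\|^2 .
\]
Divide by $1-\beta$, and use $\beta/(1-\beta)=1/(2^s-1)$ and \eqref{eq:drift}. This proves \eqref{eq:key}. Statement (a) is immediate, and (b) is \eqref{eq:key} at $u=\hat y$.
\end{proof}

We can now bound the work done before the refinement.

\begin{proposition}\label{prop:cycles}
The following statements hold:
\begin{itemize}
\item[a)] every cycle has length at most $2+\log_2(m\tau/\bareta^2)$;
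\item[b)] the lengths of the cycles that end with a serious step sum to at most $5+2\Delta/\delta$;
\item[c)] the total number of iterations in all cycles is at most
\[
\Big(9\kappa+\frac{144M^2}{m\delta}\Big)\Big(7+\frac{2\Delta}\delta\Big)+9\kappa\log_2\frac{m\tau}{\bareta^2}.
\]
\end{itemize}
\end{proposition}

\begin{proof}
a) If $K\ge1$, every cycle has length one. If $K=0$, Lemma \ref{lem:null}(b) gives $\|w_s\|^2\le m\tau/2^{s-1}$ after $s$ null steps. The test in step 3b therefore holds as soon as $s\ge1+\log_2(m\tau/\bareta^2)$.

b) A cycle of length $s$ that ends with a serious step lowers $\phi(\hat y)$ by at least $(3/2)^{s-1}\delta\ge s\delta/2$. By \eqref{eq:yi} and \eqref{eq:Delta}, the very first call returns $y_0$ with $\phi(y_0)\le\phi^*+\Delta+\delta$. If the first step is serious, then $y_0$ becomes the incumbent. If it is null, then $\phi(\hat x_0)<\phi(y_0)+\delta$. In both cases $\phi(\hat y)\le\phi^*+\Delta+2\delta$ after the first step. The sum of the lengths is thus at most $1+2(\Delta+2\delta)/\delta$.

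c) By Proposition \ref{prop:AB}, the call with index $i$ takes at most $9\kappa+48M^2/(m\delta_i)$ iterations. Since $\sum_{i\ge0}1/\delta_i=3/\delta$, a cycle of length $s$ takes at most $9\kappa s+144M^2/(m\delta)$ iterations. By (b) there are finitely many cycles. Apply (a) to the last one and (b) to all the others.
\end{proof}

\subsection{Analysis of the refinement}

Assume in this subsection that $K\ge1$, so that $\tau=\bareta^2/m$. Let $\psi=\phi_m(\cdot;\hat y)$, where $\hat y$ is the last incumbent. Step 4 is entered with $i=0$, so every $\tilde\Gamma_k$ belongs to $\cB(\psi)$. Lemma \ref{lem:prox} with $y=z=z_k$ gives
\begin{equation}\label{eq:Q}
\eps_k\ge0,\qquad v_k\in\partial_{\eps_k}\psi(z_k),\qquad
Q_k:=\frac{\eps_k}{\lam_k}+\frac12\|v_k\|^2=\frac{\psi(z_k)-\theta_{\lam_k}(\tilde\Gamma_k;z_k)}{\lam_k}.
\end{equation}

Along exact proximal steps on a convex function, the norm of the subgradient does not increase \cite{Guler}. The next lemma is an inexact version of this fact for $Q_k$. The warm start at $p_k$ is what lets a single call to AB suffice for each $k$.

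\begin{lemma}\label{lem:refine}
The following statements hold:
\begin{itemize}
\item[a)] $Q_0\le2m\delta$ and $Q_{k+1}\le Q_k+m\delta/K$ for $k<K$; hence $Q_k\le3m\delta$ for $k\le K$;
\item[b)] $\|z_{k+1}-z_k\|\le(\sqrt6+\sqrt8)\,\lam_k\sqrt{m\delta}$ for $k<K$.
\end{itemize}
\end{lemma}

\begin{proof}
The bound on $Q_0$ is \eqref{eq:nullval} with $i=0$. Fix $k<K$ and drop the index $k$ from $\lam,z,p,v,\eps$. Write $y=z_{k+1}$, $\Gamma=\tilde\Gamma_{k+1}$ and $\sigma=m\delta/(3K)$.

a) Let $(x,\tilde v,\tilde\eps)$ be the triple that Lemma \ref{lem:prox} associates with $(\Gamma,z,\lam,y)$. Then $x-p=\lam(v-\tilde v)$. Inequality \eqref{eq:AB} at $u=x$ and Lemma \ref{lem:prox}(b) give
\begin{equation}\label{eq:gap}
\tilde\eps+\frac1{2\lam}\|y-x\|^2\le\frac\lam{10}\|\tilde v-v\|^2+\lam\sigma .
\end{equation}
Adding the inequalities that express $v\in\partial_\eps\psi(z)$ and $\tilde v\in\partial_{\tilde\eps}\psi(y)$, and then using Young's inequality, we get
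\begin{align*}
\eps+\tilde\eps&\ge\inner{\tilde v-v}{z-y}
=\frac\lam2\big(\|\tilde v\|^2-\|v\|^2+\|\tilde v-v\|^2\big)+\inner{\tilde v-v}{x-y}\\
&\ge\frac\lam2\big(\|\tilde v\|^2-\|v\|^2\big)+\frac\lam3\|\tilde v-v\|^2-\frac3{2\lam}\|y-x\|^2 .
\end{align*}
Also, Lemma \ref{lem:prox}(a) implies $\theta_{\lam/2}(\Gamma;y)\ge\psi(y)-\tilde\eps-\lam\|\tilde v\|^2/4$. These two estimates, \eqref{eq:Q} and \eqref{eq:gap} yield
\[
Q_{k+1}\le\frac{2\tilde\eps}\lam+\frac12\|\tilde v\|^2
\le Q_k+\frac3\lam\Big(\tilde\eps+\frac1{2\lam}\|y-x\|^2\Big)-\frac13\|\tilde v-v\|^2\le Q_k+3\sigma .
\]

b) Inequality \eqref{eq:AB} at $u=z$ gives
\[
\psi(y)+\frac1{2\lam}\|y-z\|^2\le\psi(z)+\frac\lam{10}\|v\|^2+\lam\sigma .
\]
Insert $\psi(y)\ge\psi(z)+\inner{v}{y-z}-\eps$ and complete the square, recalling that $p=z-\lam v$. By (a),
\[
\frac1{2\lam}\|y-p\|^2\le\eps+\frac{3\lam}5\|v\|^2+\lam\sigma\le\lam\Big(\frac65Q_k+\sigma\Big)\le4\lam m\delta .
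\]
Hence $\|y-p\|\le\lam\sqrt{8m\delta}$. Finally, $\|p-z\|=\lam\|v\|\le\lam\sqrt{6m\delta}$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

By Proposition \ref{prop:cycles}(c), the cycles end after a number of iterations bounded by the first two terms of \eqref{eq:main}. If $K=0$, the output satisfies \eqref{eq:cert} by Lemma \ref{lem:null}(a), the test in step 3b, and $4\delta\le\tau=\beps$.

Suppose that $K\ge1$, and let $w=v_K-m(z_K-\hat y)$. Relations \eqref{eq:Q} and \eqref{eq:recenter} give $w\in\partial_{\eps_K}[\phi_m(\cdot;z_K)](z_K)$. Lemma \ref{lem:refine} and $\sum_k\lam_k\le2/m$ give
\[
\eps_K\le\lam_KQ_K\le3\delta\,2^{-K}\le\beps,\qquad
\|w\|\le(3\sqrt6+2\sqrt8)\sqrt{m\delta}\le14\sqrt{m\delta}\le\sqrt{m\tau}=\bareta .
\]
So \eqref{eq:cert} holds. By Proposition \ref{prop:AB}, step 4 takes at most
\[
6\sum_{k=0}^{K-1}\Big(1+\sqrt{10}\,2^{-k/2}\kappa+\frac{120KM^2}{m\delta}\Big)=\cO\Big(K+\kappa+\frac{K^2M^2}{m\tau}\Big)
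\]
iterations. Since $K\le1+\log_2(\tau/\beps)$, this is within \eqref{eq:main}. \qed

\section{Lower Complexity Bounds}\label{sec:lower}

The first subsection states the sense in which the preceding bounds are optimal, and the second gives the proof.

\subsection{The oracle model and the optimality result}

Fix $M,L,m,D$. Let $\mathcal P$ be the class of instances, in all dimensions, that satisfy (A1)--(A3) with $h=0$, $\hat x_0=0$ and $f(0)-\inf f\le D$. A deterministic method first queries the origin. It chooses each later query, and its output, as a Borel function of the answers $(f,f')$ received so far, and it may use all the parameters. Let $N^*$ be the least number of queries with which such a method finds a $(\bareta,\beps;m)$-regularized stationary point of every instance in $\mathcal P$. The method need not supply a certificate.

\begin{theorem}\label{thm:lower}
Let $\bareta,\beps>0$ and $D\ge2^{44}\tau$. Then:
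\begin{itemize}
\item[a)] if $L\ge2m$, then $N^*=\Omega(\kappa D/\tau)$;
\item[b)] if $M\ge48\bareta$ and $m\beps\le\bareta^2$, then $N^*=\Omega\big((M^2/\bareta^2)\log^2(D/\beps)\big)$;
\item[c)] if $M^2\ge2^{22}m\tau$ and $D\le(M^2/m)\exp\big(M^2/(3200m\tau)\big)$, then, for every $L\ge0$,
\[
N^*=\Theta\left(\Big(\kappa+\frac{M^2}{m\tau}\Big)\frac D\tau+\frac{M^2}{m\tau}\log^2\frac\tau\beps\right).
\]
\end{itemize}
\end{theorem}

For fixed $M,m,D>0$, the conditions in (c) hold for all sufficiently small $\bareta$ and $\beps$, whatever their ratio.

\subsection{Proof of Theorem \ref{thm:lower}}

The leading nonsmooth term comes from the following result of Li and Pan. They prove it more generally for randomized methods that receive the whole subdifferential.

\begin{proposition}[{\cite[Theorem 3.1]{LP}}]\label{prop:LP}
Let $0<\rho\le\min\{M,\sqrt{mD}\}/512$ and $D\le(M^2/m)\exp(M^2/(200\rho^2))$. Consider a method that, for every $M$-Lipschitz and $m$-weakly convex $f$ with $f(0)-\inf f\le D$, finds $x$ with $2m\|x-p(x)\|\le\rho$. Then it makes at least $2^{-29}mM^2D/\rho^4$ queries in the worst case.
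\end{proposition}

For the other two terms we use the standard resisting oracle \cite{NY,CDHS20}. Let $e_1,\ldots,e_d$ be the coordinate vectors of $\R^d$, and let $E_s$ be the span of the first $s$ of them, with $E_0=\{0\}$. For $T\le d$, call a weakly convex $F:\R^d\to\R$ a \emph{$T$-chain} if $\partial F(x)\subset E_{s+1}$ whenever $x\in E_s$ and $s<T$.

\begin{lemma}\label{lem:resist}
Let $F$ be a $T$-chain with a subgradient selection $F'$, and let $\alpha,\beta>0$. Assume that
\[
f(z)=\alpha F(V^\top z/\beta),\qquad f'(z)=(\alpha/\beta)VF'(V^\top z/\beta)
\]
is an instance in $\mathcal P$ for every matrix $V$ with $d$ orthonormal columns. If $E_T$ contains no $(\beta\bareta/\alpha,\beps/\alpha;m\beta^2/\alpha)$-regularized stationary point of $F$, then $N^*>T$.
\end{lemma}

\begin{proof}
Run a method in dimension $d+T+1$, with queries $z_0,\ldots,z_{T-1}$ and output $z_T$. When $z_s$ is queried, choose column $s+1$ of $V$ as a unit vector orthogonal to the earlier columns and to $z_0,\ldots,z_s$. At the end, complete $V$ with columns orthogonal to $z_0,\ldots,z_T$. Then $V^\top z_s\in E_s$ for all $s\le T$. By the chain property, the answer at $z_s$ involves only the first $s+1$ columns, so the construction is consistent.

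Suppose that $z_T$ satisfies \eqref{eq:cert}. Restricting that inequality to the points $z_T+\beta V\xi$ with $\xi\in\R^d$ shows that $V^\top z_T/\beta\in E_T$ is a stationary point of the excluded kind, with certificate $(\beta V^\top w/\alpha,\eps/\alpha)$. Hence the method fails on this instance.
\end{proof}

\noindent{\bf Proof of Theorem \ref{thm:lower}.}
a) Set $\nu=\lfloor\sqrt{2L/m}\rfloor\ge2$, $\alpha=2^{11}\tau$, $\beta^2=4\alpha/(m\nu)$ and $T=\lfloor\nu D/(4\alpha)\rfloor$. Take $F$ from Proposition \ref{prop:smooth}. The scaled function $f$ is $m$-weakly convex, its gradient has Lipschitz constant $m\nu^2/2\le L$, and its initial gap is at most $\alpha(3+2T/\nu)\le D$. The scaled tolerances $\eta=\beta\bareta/\alpha$ and $\eps=\beps/\alpha$ satisfy $\max\{\eps,\nu\eta^2/4\}=\tau/\alpha=2^{-11}$. Lemma \ref{lem:resist} gives $N^*>T=\Omega(\kappa D/\tau)$.

b) Set $\alpha=D$, $\beta=2D/M$, $r=6\bareta/M\le1/8$ and $k=\lfloor\log(D/\beps)/30\rfloor\ge1$. Take $F$ and $T$ from Proposition \ref{prop:log}. The scaled function is convex and $M$-Lipschitz with initial gap at most $D$, so it belongs to $\mathcal P$. Moreover,
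\[
\frac{\beta\bareta}\alpha=\frac r3,\qquad \frac\beps\alpha\le e^{-30k},\qquad
\frac{m\beta^2}\alpha\cdot\frac\beps\alpha\le\frac{r^2}9 .
\]
Lemma \ref{lem:resist} gives $N^*>T=\lfloor M^2/(48\bareta)^2\rfloor k^2$.

c) We use DPB with one-cut bundles for the upper bound. It follows from Theorem \ref{thm:main} if $\tau>\beps$, and from Corollary \ref{cor:zero} with $t=\beps$ if $\tau=\beps$.

For the lower bound, Lemma \ref{lem:moreau} and Proposition \ref{prop:LP} with $\rho=4\sqrt{m\tau}$ give $N^*=\Omega(M^2D/(m\tau^2))$. This dominates $\kappa D/\tau$ when $L<2m$, and (a) supplies that term when $L\ge2m$. The logarithmic term vanishes unless $\tau=\bareta^2/m>\beps$, in which case it follows from (b) and $D\ge\tau$. \qed

\section{Concluding Remarks}\label{sec:concl}

We close with three questions that this paper does not answer.

First, Corollary \ref{cor:zero} removes the additive term $\kappa\log(m\tau/\bareta^2)$ when a bound on the initial gap is known. We have not shown that this term is necessary when no such bound is available.

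Second, Theorem \ref{thm:lower}(c) inherits from \cite{LP} the conditions that $M^2/(m\tau)$ exceed a constant and that $D$ not be exponentially large. Outside this range, Theorem \ref{thm:main} remains valid, but we claim only the lower bounds (a) and (b).

Third, DPB needs the modulus $m$, as PBF does, and its constants were chosen to keep the proofs short. We have not tested it numerically. Whether drifting null steps also help practical bundle codes remains to be seen.

\appendix

\section{A Smooth Hard Instance}\label{app:smooth}

As in \cite{CDHS21,ZG}, the instance is a tridiagonal quadratic plus a separable nonconvex term. We use a quadratic with an explicit inverse, which makes regularized stationarity easy to rule out.

\begin{proposition}\label{prop:smooth}
For all integers $\nu\ge2$ and $T\ge1$, there is a $(4/\nu)$-weakly convex $T$-chain $F$ such that:
\begin{itemize}
\item[a)] $\nabla F$ is $2\nu$-Lipschitz and $F(0)-\inf F\le3+2T/\nu$;
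\item[b)] if $\max\{\eps,\nu\eta^2/4\}\le2^{-11}$, then $E_T$ contains no $(\eta,\eps;4/\nu)$-regularized stationary point of $F$.
\end{itemize}
\end{proposition}

\begin{proof}
Let $d=T+\nu$, $\omega=1-1/\nu$ and $G=(\omega^{|i-j|})_{i,j\le d}$. Direct multiplication shows that $H=G^{-1}$ is $(1-\omega^2)^{-1}$ times the tridiagonal matrix with diagonal $(1,1+\omega^2,\ldots,1+\omega^2,1)$ and off-diagonal entries $-\omega$. By diagonal dominance, $H$ is positive definite. The absolute row sums of $G$ and of $H$ are at most $(1+\omega)/(1-\omega)\le2\nu$. Hence $\|G\|,\|H\|\le2\nu$, and each row of $G$ has Euclidean norm at most $\sqrt{2\nu}$. Define
\[
F(x)=\frac12\inner{x}{Hx}-x_1-\frac1\nu\sum_{i=1}^d\int_0^{x_i}\chi(s)\,ds,\qquad \chi(s)=\min\{1,\max\{0,4s\}\}.
\]
Then $\nabla F(x)=Hx-e_1-\chi(x)/\nu$, with $\chi$ applied to each coordinate. Since $H$ is tridiagonal and $\chi(0)=0$, the function $F$ is a $T$-chain.

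a) The difference $\nabla F(x)-\nabla F(y)$ is the product of $x-y$ with a symmetric matrix whose eigenvalues lie in $[-4/\nu,2\nu]$. This gives the weak convexity and the Lipschitz constant. Next, fix $x$ and let $\iota\in\{0,1\}^d$ indicate its positive coordinates. With $b=e_1+\iota/\nu$,
\[
F(x)\ge\frac12\inner{x}{Hx}-\inner bx\ge-\frac12\inner{b}{Gb}\ge-G_{11}-\frac{\inner{\iota}{G\iota}}{\nu^2}\ge-1-\frac{2d}\nu .
\]
Since $F(0)=0$, the bound on the gap follows.

b) Suppose that $x\in E_T$ is such a point. Lemma \ref{lem:moreau}, applied to $F$ with modulus $4/\nu$, gives $p$ with $\|p-x\|\le\sqrt{\nu/2048}$ and $\|\nabla F(p)\|=(8/\nu)\|p-x\|\le1/(4\sqrt{2\nu})$. We have
\[
p=G\big(e_1+\chi(p)/\nu+\nabla F(p)\big).
\]
If $p_i\ge1/4$ for all $i<t$, then $\chi(p_i)=1$ for these $i$. Since $\chi$ and the entries of $G$ are nonnegative,
\[
p_t\ge\omega^{t-1}+(1-\omega)\sum_{j=1}^{t-1}\omega^j-\frac14\ge\omega-\frac14\ge\frac14 .
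\]
By induction, every coordinate of $p$ is at least $1/4$. The last $\nu$ coordinates of $x$ vanish, so $\|p-x\|\ge\sqrt\nu/4$, a contradiction.
\end{proof}

\section{A Hard Instance for the Logarithmic Term}\label{app:log}

Fix $0<r\le1/8$ and an integer $k\ge1$, and set
\[
\nu=\lfloor1/(64r^2)\rfloor,\qquad b=\nu k,\qquad T=\nu k^2,\qquad d=T+2b,\qquad B=\{u\in\R^d_+:\|u\|\le r\}.
\]
A \emph{path} is a nonempty sequence $P=(t_1,\ldots,t_l)$ in $\{1,\ldots,d\}$ with $1\le t_i-t_{i-1}\le2b$ for all $i$, where $t_0=0$. Writing $u(s,t]=\sum_{s<j\le t}u_j$, define its weight by
\[
W_P(u)=\prod_{i=1}^l\frac{\max\{0,1-u(t_{i-1},t_i]\}^8}{4b}.
\]
Let $g_s$ be the sum of $W_P$ over the paths with $t_l\le s$, and let $g=g_d$. These functions are of class $C^2$, and $g_s$ depends only on the first $s$ coordinates.

\begin{lemma}\label{lem:g}
The following statements hold:
\begin{itemize}
\item[a)] on $\R^d_+$, the function $g$ is convex and takes values in $[0,1]$;
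\item[b)] $g(w)-g_T(w)\ge e^{-28k}$ for every $w\in B$.
\end{itemize}
\end{lemma}

\begin{proof}
a) Fix $u\ge0$, and write $P'\preceq P$ if $P'$ is a nonempty initial segment of $P$, possibly $P$ itself. A path has at most $2b$ extensions by one index, and each has at most $1/(4b)$ times its weight. Summing geometric series gives $g(u)\le1$ and
\begin{equation}\label{eq:branch}
\sum_{P\succeq P'}W_P(u)\le2W_{P'}(u).
\end{equation}
Consider second derivatives at $u$ in a direction $\xi$. A path with $W_P(u)=0$ contributes zero, because one of its factors vanishes together with its first two derivatives. For the other paths, put
\[
\zeta_i=\frac{\xi(t_{i-1},t_i]}{1-u(t_{i-1},t_i]},\qquad Z_P=\sum_{i=1}^l\zeta_i .
\]
Logarithmic differentiation gives $W_P''=W_P\,(64Z_P^2-8\sum_i\zeta_i^2)$. Each $\zeta_i$ is a difference of consecutive partial sums, so $\sum_i\zeta_i^2\le4\sum_{P'\preceq P}Z_{P'}^2$. Summing over the paths of positive weight and using \eqref{eq:branch}, we conclude that
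\[
g''\ge64\sum_PW_PZ_P^2-32\sum_{P'}Z_{P'}^2\sum_{P\succeq P'}W_P\ge0 .
\]

b) Starting from index $1$, form consecutive intervals $I_1,I_2,\ldots$. Take each one as long as possible subject to $|I_i|\le b$ and $\sum_{j\in I_i}w_j\le1/4$. Stop at the first interval $I_l$ that lies entirely beyond $T$. The intervals are nonempty because $w_j\le1/8$, and the construction examines only indices below $T+2b=d$.

At most $d/b$ intervals have length $b$. A shorter interval $I$ satisfies $\sum_{j\in I}w_j>1/8$ by maximality, so the Cauchy--Schwarz inequality gives $1/|I|\le64\sum_{j\in I}w_j^2$. Therefore
\[
\sum_{i=1}^l\frac b{|I_i|}\le\frac db+64br^2\le(k+2)+k\le4k .
\]
Every choice of $t_i\in I_i$, $i=1,\ldots,l$, is a path that ends after $T$ and has $w(t_{i-1},t_i]\le1/2$ for all $i$. Since $\log(1024s)\le7s$ for $s\ge1$,
\[
g(w)-g_T(w)\ge\prod_{i=1}^l\frac{|I_i|}{1024\,b}\ge\exp\Big(-7\sum_{i=1}^l\frac b{|I_i|}\Big)\ge e^{-28k}. \qedhere
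\]
\end{proof}

The hard instance is the conjugate of a restriction of $g$.

\begin{proposition}\label{prop:log}
Define
\[
U=B\cup\bigcup_{s=0}^{d-1}\big((B\cap E_s)+e_{s+1}\big),\qquad F(x)=\max_{u\in U}\{\inner ux-g(u)\}.
\]
Then:
\begin{itemize}
\item[a)] $F$ is a convex, $2$-Lipschitz $T$-chain with $F(0)-\inf F\le1$;
\item[b)] if $\mu>0$, $\eps<e^{-28k}$ and $\mu\eps\le r^2/9$, then $E_T$ contains no $(r/3,\eps;\mu)$-regularized stationary point of $F$.
\end{itemize}
\end{proposition}

\begin{proof}
For $u\ge0$ and $s<d$, let $u^{[s]}=(u_1,\ldots,u_s,1,0,\ldots,0)$. Every path that ends after $s$ has weight zero at $u^{[s]}$. Hence
\begin{equation}\label{eq:jump}
g(u^{[s]})=g_s(u),\qquad \inner{u^{[s]}}{x}=\inner ux\quad\forall x\in E_s .
\end{equation}

a) The set $U$ is compact, contains $0$, and lies in the ball of radius $2$. So $F$ is convex and $2$-Lipschitz, $F(0)\le0$, and $F\ge-g(0)\ge-1$.

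Let $x\in E_s$ with $s<T$, and let $u\in U\setminus E_{s+1}$. The first $s+1$ coordinates of $u$ have norm at most $r$. Thus $u^{[s]}\in U$, and the path $(1,2,\ldots,s+1)$ has positive weight at $u$, so that $g(u)>g_s(u)$. By \eqref{eq:jump}, $u$ does not attain the maximum defining $F(x)$. Since $\partial F(x)$ is the convex hull of the maximizers, it lies in $E_{s+1}$.

b) Suppose that $x\in E_T$ and $\tilde w\in\partial_\eps[F_\mu(\cdot;x)](x)$ with $\|\tilde w\|\le r/3$. We first remove the quadratic. Let $p$ minimize $F_\mu(\cdot;x)-\inner{\tilde w}{\cdot}$, and put $w=\tilde w-\mu(p-x)\in\partial F(p)$. The inclusion for $\tilde w$, evaluated at $p$, reads
\[
\big[F(x)-F(p)-\inner{w}{x-p}\big]+\frac\mu2\|p-x\|^2\le\eps .
\]
Both terms are nonnegative. Hence $w\in\partial_\eps F(x)$ and $\|w\|\le r/3+\sqrt{2\mu\eps}\le r$.

Since $U\subset\R^d_+$, the function $F$ is nondecreasing in each coordinate. Testing $w\in\partial_\eps F(x)$ at $x-te_i$ and letting $t\to\infty$ shows that $w\ge0$. So $w\in B$.

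Let $y=\nabla g(w)$. Convexity of $g$ on $\R^d_+$ gives $F(y)\le\inner wy-g(w)$. Since $w^{[T]}\in U$, relation \eqref{eq:jump} gives $F(x)\ge\inner wx-g_T(w)$. By Lemma \ref{lem:g}(b),
\[
\eps\ge F(x)+\inner{w}{y-x}-F(y)\ge g(w)-g_T(w)\ge e^{-28k},
\]
which contradicts the assumption on $\eps$.
\end{proof}

\end{document}
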